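\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\clip}{clip}

\title{Computing Augustin Information of Orders Below One\\ in Input-Sparsity Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give randomized algorithms for the classical and the Petz--Augustin information of every order $\alpha\in[0,1)$.
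At order zero, they also solve the Kelly portfolio problem, Poisson inverse problems, and maximum-likelihood quantum state tomography.
Let $d$ be the output dimension and $S$ the number of nonzero entries of the input; a quantum channel is given by the $\alpha$-th powers of its output states.
In exact arithmetic and up to logarithmic factors, the expected cost of reaching error $\eps$ is
\[
S+\min\{d^2/\alpha,\ d^2/\eps,\ d^3\}\ \text{ (classical)},\qquad
S+\min\{d^3/\alpha,\ d^3/\eps,\ d^6\}\ \text{ (quantum)}.
\]
The input size is thus multiplied by no power of the order, the accuracy, or the dimension, and no condition number appears.
The proofs use two geometries on the dual problem: the way to the optimum is measured along Poincar\'e geodesics, while the steps follow Euclidean lines, where the data can be subsampled.
\end{abstract}

\section{Introduction}\label{sec:intro}

A single-letter formula settles a coding problem only to the extent that it can be evaluated.
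The Augustin information \cite{augustin,csiszar,nakiboglu} is defined by a minimization, and the usual iterations for it read the whole channel at every step.
This paper shows that, for orders below one, the cost of reading the channel need only be paid polylogarithmically many times.

Consider a prior $w$ on $n$ input letters and a channel whose outputs $W_1,\dots,W_n$ are $d\times d$ density matrices.
A classical channel has diagonal outputs.
For $\alpha\in[0,1)$, the Petz--R\'enyi divergence and the Augustin information are
\[
D_\alpha(W\Vert\sigma):=\frac{1}{\alpha-1}\log\tr(W^\alpha\sigma^{1-\alpha}),\qquad
I_\alpha:=\min_{\sigma}\sum_{i=1}^n w_iD_\alpha(W_i\Vert\sigma),
\]
where $\sigma$ ranges over density matrices and $W^0$ is the projector onto the range of $W$.
We study the slightly more general problem
\begin{equation}\label{eq:P}
F^\star:=\min_\sigma F(\sigma),\qquad F(\sigma):=-\sum_{i=1}^n w_i\log\ip{A_i}{\sigma^{1-\alpha}},
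\end{equation}
for arbitrary nonzero positive semidefinite matrices $A_i$.
We speak of the \emph{classical case} when all $A_i$ are diagonal.
Problem \eqref{eq:P} includes:
\begin{enumerate}[(i)]
\item the Augustin information at the orders that enter the sphere-packing exponent of constant composition codes \cite{nakiboglu,dalai}, since $A_i=W_i^\alpha$ gives $F^\star=(1-\alpha)I_\alpha$;
\item the Kelly portfolio problem \cite{kelly,cover}, which is the classical case with $\alpha=0$;
\item maximum-likelihood estimation of mixture weights and Poisson inverse problems, which reduce to (ii) \cite{vardi};
\item maximum-likelihood quantum state tomography \cite{hradil}, which is the general case with $\alpha=0$.
\end{enumerate}

The function $F$ is in general neither Lipschitz nor smooth.
Wang, Tsai, Cheng, and Li \cite{wang} overcame this in the classical case by a \emph{hybrid} analysis, taking convexity from the Euclidean metric and smoothness from the Poincar\'e metric.
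They named quantum divergences, the Kelly criterion, and stochastic methods as directions to pursue.
These directions meet at one obstacle.
The number $n$ is often far larger than $d$, and small orders are ill-conditioned.
At order zero, multiplicative updates are guaranteed to reach error $\eps$ after about $1/\eps$ passes over the data \cite{lin}.
Stochastic methods avoid these passes, but their cost grows as $1/\eps^2$ \cite{tcl}.
For smooth finite sums, variance reduction resolves this trade-off \cite{sdca}, but its guarantees involve smoothness constants that \eqref{eq:P} does not have.

We remove the trade-off with no assumption on the data.
Let $S$ be the total number of nonzero entries of $A_1,\dots,A_n$, let $\eps\in(0,1]$, and put $\kappa:=\min\{1/\alpha,1/\eps\}$.
We count exact arithmetic operations and prove the following for every $\alpha\in[0,1)$.
\begin{itemize}
\item A stochastic dual ascent finds $\sigma$ with $F(\sigma)\le F^\star+\eps$ at expected cost $\tO(S+\kappa d^3)$, or $\tO(S+\kappa d^2)$ in the classical case (Theorem~\ref{thm:stochastic}).
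\item A second algorithm does so at expected cost $\tO(S+d^6)$, or $\tO(S+d^3)$ in the classical case (Theorem~\ref{thm:high}).
These bounds are uniform in $\alpha$ and polylogarithmic in $1/\eps$.
Up to logarithmic factors, they equal the cost of reading the input and solving one dense linear system for the entries of $\sigma$ by Gaussian elimination.
\item If the input can only be sampled, the expected cost is $\tO(d^4/\eps)$, or $\tO(d^2/\eps)$ in the classical case, for success probability $0.99$ (Corollary~\ref{cor:sample}).
\end{itemize}
For example, with $n\ge d$ observations, the worst-case statistical error in (ii)--(iv) is at least of order $d/n$.
The first algorithm brings the optimization error down to this level at cost $\tO(nd^2)$, or $\tO(nd)$ classically, which is nearly the size of a dense input.

To obtain $I_\alpha$ within $\eps$, solve \eqref{eq:P} within $(1-\alpha)\eps$.
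In the two theorems, this only adds factors polylogarithmic in $1/(1-\alpha)$.
If the powers $W_i^\alpha$ are not given, forming them costs $O(S)$ classically and $O(nd^3)$ in general.

Our analysis is also hybrid, but it takes place on the dual problem, and the two geometries exchange roles.
The dual has one positive variable per input letter.
In logarithmic coordinates, where Poincar\'e geodesics are straight, every variable is only logarithmically far from its optimal value.
Hence a step that changes each variable by a bounded factor can close an inverse-logarithmic fraction of the gap.
In Euclidean coordinates, the variables interact only through one $d\times d$ matrix that depends on them linearly.
Hence such a step can be found by subsampling.

\noindent\textbf{Notations.}\quad
We write $\ip{A}{B}=\tr(AB)$ for Hermitian matrices, $\preceq$ for the L\"owner order, $\norm{\cdot}_p$ for Schatten and $\ell_p$ norms, and $\norm{\cdot}$ for the operator norm.
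Inequalities between vectors, the product $\odot$, and scalar functions of vectors act entry by entry.
The vector $\one$ has all entries equal to one, $w_{\min}:=\min_iw_i$, and $\clip(t)$ is the point of $[-1,1]$ nearest to $t$.
We set $D:=d$ in the classical case and $D:=d^2$ otherwise, and identify the relevant Hermitian matrices with $\R^D$.
Finally, $\Lambda:=\log(4nd/\eps)$, and $\tO$ hides a fixed power of $\Lambda$.

\section{Related Work}\label{sec:related}

\subsection{Computing the Augustin Information}
The Riemannian gradient descent of Wang et al.\ \cite{wang} has error $O(1/T)$ after $T$ passes, with a constant that depends on the trajectory.
Tsai et al.\ \cite{hilbert} proved linear convergence of Augustin's iteration in Hilbert's projective metric for orders within $1/2$ of one.
Through an equivalence with Fisher markets \cite{chu}, results of Cheung, Cole, and Tao \cite{cheung} give the rate $(1-\alpha)^T$ for classical orders in $(0,1)$, that is, about $1/\alpha$ passes.
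Chu and Li \cite{mgm} place this rate in a general theory of multiplicative gradient methods.
For quantum channels, Chu, Tseng, and Li \cite{chu} obtained the rate $|1-1/\alpha|^T$ for $\alpha>1/2$, at cost $O(nd^2+d^3)$ per iteration.
Their result also covers orders above one, which we do not treat.
The dual problem that we use is known; see Cheng and Nakibo\u{g}lu \cite{cn}.

\subsection{Minimizing the Logarithmic Loss}
Table~\ref{tab} compares guarantees at order zero.
Updates on subsets of the data have long been used in emission tomography \cite{osem}.
Dual coordinate ascent \cite{bompaire} and variance-reduced Bregman methods \cite{dragomir} have been analyzed for Poisson losses, with rates that depend on the solution or on further regularity parameters.
The classical order-zero dual is the proportional fairness problem, for which Criado, Mart\'inez-Rubio, and Pokutta \cite{criado} gave a width-independent accelerated method in logarithmic coordinates.

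For high accuracy, interior-point methods solve tall dense linear programs at cost $\tO(nd+d^3)$ \cite{blss}.
An extension to convex programs with blocks of constant size, a class that contains the classical order-zero dual, costs $\tO(nd+d^6\sqrt n)$ \cite{lptwy}.
Jambulapati, Lee, Liu, and Sidford \cite{jlls} obtained input-sparsity algorithms for $\ell_p$ regression with $p\in(1,2]$ and related models.
Their refinement scheme needs Bregman divergences that grow faster than linearly, which fails for the logarithmic loss.
We know of no earlier bound $\tO(S+\mathrm{poly}(d))$ for any of the problems (ii)--(iv).

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Method & Classical & Quantum\\
\hline
Multiplicative updates \cite{cover,iusem,lin} & $nd/\eps$ & $(nd^2+d^3)/\eps$\\
Stochastic dual averaging \cite{tcl} & $d^2/\eps^2$ & $d^3/\eps^2$\\
Interior-point method \cite{lptwy} & $nd+d^6\sqrt n$ & --\\
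Theorem~\ref{thm:stochastic} & $nd+d^2/\eps$ & $nd^2+d^3/\eps$\\
Theorem~\ref{thm:high} & $nd+d^3$ & $nd^2+d^6$\\
Corollary~\ref{cor:sample} & $d^2/\eps$ & $d^4/\eps$\\
\hline
\end{tabular}
\caption{Cost of solving \eqref{eq:P} at order zero on dense data, without logarithmic factors.}\label{tab}
\end{table}

\subsection{Techniques}
Several ingredients come from elsewhere.
Taking steps of bounded $\ell_\infty$ length in logarithmic coordinates is the principle of box-constrained Newton methods for matrix scaling \cite{cmtv,alow}.
The first algorithm is a form of stochastic dual coordinate ascent \cite{sdca}.
It uses bounded multiplicative steps, as packing solvers do \cite{ao}, and samples by leverage scores, as spectral sparsifiers do \cite{ss}.
The second algorithm uses the sparsifiers of \cite{jlls} to approximate a norm, and then corrects residuals repeatedly, as in Sherman's maximum flow algorithm \cite{sherman}.
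The generalization argument for Corollary~\ref{cor:sample} follows the theory of exp-concave learning \cite{mehta}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Cost Model and Normalization}
Arithmetic operations, comparisons, exponentials, logarithms, and uniform random numbers have unit cost.
A $d\times d$ eigendecomposition costs $O(d^3)$.
Rescaling $A_i$ shifts $F$ by a constant, so we take $\tr A_i=1$ throughout.
Every term of $F$ is then nonnegative, and $\sigma=I/d$ shows that $F^\star\le\log d$.

\begin{assum}\label{assum}
The order satisfies $\eps/(4\log(2d))\le\alpha<1$, and $w_{\min}\ge\eps^2/(256nd)$.
\end{assum}

The assumption loses no generality.

\begin{lemma}\label{lem:reduction}
Solving \eqref{eq:P} within $\eps$ reduces to solving, within $\eps/8$, an instance that satisfies Assumption~\ref{assum}, has the same matrices, and has order $\max\{\alpha,\eps/(4\log(2d))\}$.
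The reduction costs $O(n+d^3)$, or $O(n+d)$ in the classical case.
\end{lemma}

\subsection{Matrix Inequalities}
The Araki--Lieb--Thirring inequality \cite{araki} states that
\begin{equation}\label{eq:alt}
\tr(M^{1/2}YM^{1/2})^p\le\tr(M^pY^p)\qquad\text{for } M,Y\succeq0,\ p\ge1.
\end{equation}
If $B_i\succeq0$ and $\sum_iB_i=I$, then for all real $g_i$,
\begin{equation}\label{eq:kadison}
\Big(\sum_ig_iB_i\Big)^2\preceq\sum_ig_i^2B_i.
\end{equation}
This is Kadison's inequality; it follows by expanding $\sum_i(g_iI-Y)B_i(g_iI-Y)\succeq0$ with $Y=\sum_ig_iB_i$.
Finally, let $Y_i\succeq0$ be independent random matrices of dimension at most $d$, with $\sum_i\E Y_i=I$ and $\norm{Y_i}\le1/\beta$.
The matrix Chernoff bound \cite[Theorem 1.1]{tropp} gives
\begin{equation}\label{eq:chernoff}
\Pr\Big[\big\Vert\textstyle\sum_iY_i\big\Vert\ge2\Big]\le d(e/4)^\beta\le de^{-\beta/3}.
\end{equation}
Deterministic summands need not obey the norm bound, since they can be split into small pieces.

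\subsection{Sparsification and Cutting Planes}
The next two results are needed only for Theorem~\ref{thm:high}.
The first is the main theorem of \cite{jlls}, applied to the Huber-type losses $w_i\min\{t^2,|t|\}$ at a single scale.

\begin{thm}[\cite{jlls}]\label{thm:jlls}
Let $a_1,\dots,a_n\in\R^{D+1}$ have $O(S)$ nonzero entries in total, let $w_i>0$ and $\Gamma>0$, and put $H_i(x):=w_i\min\{\ip{a_i}{x}^2,|\ip{a_i}{x}|\}$.
At cost $\tO(S+n+D^3)$ one can compute weights $c_i\ge0$, of which $\tO(D)$ are nonzero, such that with probability at least $0.9$,
\[
\frac\Gamma2\le\sum_ic_iH_i(x)\le\frac{3\Gamma}2\qquad\text{for all $x$ with }\sum_iH_i(x)=\Gamma.
\]
\end{thm}

\begin{thm}[\cite{lsw}]\label{thm:lsw}
Let $\Omega\subset\R^\ell$ be a convex body lying between two given concentric balls whose radii have ratio $\varrho$, and let $f:\R^\ell\to\R$ be convex.
Suppose that separating a point from $\Omega$, and evaluating $f$ with a subgradient, cost at most $\mathcal T$.
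For $\xi\in(0,1)$, one can find $z\in\Omega$ with $f(z)-\min_\Omega f\le\xi(\max_\Omega f-\min_\Omega f)$ at expected cost $(\ell\mathcal T+\ell^3)\,\mathrm{polylog}(\ell\varrho/\xi)$.
\end{thm}

\section{Hybrid Analysis of the Dual Problem}\label{sec:dual}

Assumption~\ref{assum} is in force in this section and in the lemmas of Section~\ref{sec:algorithms}.
The lemmas are proved in the appendices.
Let $p:=1/\alpha>1$.
For a vector $u>0$, put $M(u):=\sum_iu_iA_i$ and
\begin{align*}
\Phi(u)&:=\sum_iw_i\log\frac{u_i}{w_i}-\frac1p\big(\tr M(u)^p-1\big),\\
\Phi_0(u)&:=\max_{c>0}\Phi(cu)=\sum_iw_i\log\frac{u_i}{w_i}-\log\norm{M(u)}_p.
\end{align*}
We call $u$ \emph{normalized} if $\norm{M(u)}_p=1$; the two functions then agree.
The range of $M(u)$ does not depend on $u$, and negative powers of $M(u)$ are taken on this range.
We associate with $u$ the quantities
\[
\sigma(u):=\frac{M(u)^p}{\tr M(u)^p},\qquad m_i(u):=u_i\ip{A_i}{M(u)^{p-1}},\qquad \gap(u):=F^\star-\Phi(u),
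\]
and drop the argument $u$ when it is clear.

\begin{lemma}\label{lem:duality}
The function $\Phi$ has a maximizer $u^\star$.
It is normalized and satisfies $m(u^\star)=w$, $w\le u^\star\le d\one$, and $\Phi(u^\star)=F^\star$.
For every $u>0$,
\[
\Phi_0(u)\le F^\star\le F(\sigma(u))\le\Phi_0(u)+\sum_i\Big(w_i\log\frac{w_i}{m_i}-w_i+m_i\Big).
\]
\end{lemma}

Both algorithms start from $u^0:=w/\norm{M(w)}_p$.
Since $\tr M(w)=1$, this point satisfies $u^0\ge w$ and $\Phi(u^0)\ge0$, so $\gap(u^0)\le\log d$.
Both algorithms return $\sigma(u)$ once
\begin{equation}\label{eq:test}
F(\sigma(u))-\Phi_0(u)\le\eps/8.
\end{equation}
By Lemma~\ref{lem:duality}, the output is always correct, and only the running time is random.

We first describe $\Phi$ along Euclidean lines.
Put $B_i:=u_iM^{-1/2}A_iM^{-1/2}$.
On the range of $M$ we have $\sum_iB_i=I$ and $\ip{M^p}{B_i}=m_i$.

\begin{lemma}\label{lem:ascent}
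Let $\norm{\delta}_\infty\le1/2$, and suppose that $E:=\sum_i\delta_iB_i$ satisfies $\norm E\le1/p$.
Then
\[
\Phi\big(u\odot(\one+\delta)\big)-\Phi(u)\ \ge\ Q(\delta):=\sum_i(w_i-m_i)\delta_i-\sum_iw_i\delta_i^2-p\ip{M^p}{E^2}.
\]
\end{lemma}

The large parameter $p$ restricts only the aggregate $E$.
Individual variables may move by a constant factor.

Next we compare $u$ with $u^\star$ in logarithmic coordinates.
Define
\[
g_i:=\frac{w_i-m_i}{w_i+m_i}\in[-1,1],\qquad \chi:=\sum_i(w_i-m_i)g_i=\sum_i(w_i+m_i)g_i^2,
\]
and the constants
\[
K:=2+2p\log d,\qquad R:=\log\frac{2Kd}{w_{\min}},\qquad \eps_0:=\frac{\eps w_{\min}}{100p}.
\]
By Assumption~\ref{assum}, $1\le R=O(\Lambda)$ and $\log(1/\eps_0)=O(\Lambda)$.

\begin{lemma}\label{lem:domination}
For every $u>0$ we have $\chi\le4p\gap(u)$, and $\gap(u)\le\eps_0$ implies \eqref{eq:test}.
If $u\ge w/(2K)$, then also $\gap(u)\le9R\chi$.
\end{lemma}

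The Poincar\'e geodesic from $u$ to $u^\star$ is $\theta\mapsto u^{1-\theta}\odot(u^\star)^\theta$.
Following it for a short time gives a bounded step whose guaranteed progress involves no power of $p$.

\begin{lemma}\label{lem:geodesic}
Let $u\ge w/2$ be normalized, and let $\theta:=1/(4R)$.
Define $\delta^\star$ by $u\odot(\one+\delta^\star)=u^{1-\theta}\odot(u^\star)^\theta$.
Then $\norm{M(u\odot(\one+\delta^\star))}_p\le1$, and
\[
\norm{\delta^\star}_\infty\le\tfrac12,\qquad
\sum_iw_i\delta_i^\star\ge\theta\gap(u),\qquad
\sum_iw_i(\delta_i^\star)^2\le\tfrac32\theta\gap(u).
\]
\end{lemma}

The Euclidean segment to $u^\star$ would not do.
Along it, a variable can double within a fraction of order $w_{\min}$ of the way.

\section{Application: Computing Augustin Information}\label{sec:algorithms}

\subsection{Stochastic Dual Ascent}
Set $\eta:=1/(8p)$ and $\beta:=3\log(4pd)$.
Starting from $u^0$, the first algorithm repeats the following \emph{epoch}.
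\begin{enumerate}
\item Stop if \eqref{eq:test} holds.
Otherwise set $\overline M:=M(u)$ and compute $\lambda_i:=\ip{A_i}{\overline M^{-1}}$ for all $i$.
\item Perform $\lceil p\rceil$ iterations.
In each, select every index $i$ independently with probability
\[
\pi_i:=\min\{1,\ 1/p+2\beta u_i\lambda_i\}.
\]
Put $\delta_i:=\eta g_i/\pi_i$ if $i$ is selected and $\delta_i:=0$ otherwise.
Replace $u$ by $u\odot(\one+\delta)$, provided that $\norm{\sum_i\delta_iB_i}\le1/(4p)$ and that $\Phi$ does not decrease.
\end{enumerate}
In step 2, the quantities $u_i$, $g_i$, and $B_i$ refer to the current iterate.

\begin{lemma}\label{lem:iteration}
At every iteration, $\sum_iu_i\lambda_i\le2d$ and $u\ge w/(2K)$.
Conditionally on the past, the expected increase of $\Phi$ is at least $\chi/(16p)$.
\end{lemma}

\begin{thm}\label{thm:stochastic}
Let $\alpha\in[0,1)$, $\eps\in(0,1]$, and $\kappa=\min\{1/\alpha,1/\eps\}$.
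For every instance of \eqref{eq:P}, the algorithm above, combined with Lemma~\ref{lem:reduction}, returns a density matrix $\sigma$ with $F(\sigma)\le F^\star+\eps$.
In expectation it reads individual input matrices $\tO(n+\kappa d)$ times and costs $\tO(S+\kappa d^3)$, or $\tO(S+\kappa d^2)$ in the classical case.
\end{thm}

\begin{proof}
After the reduction, $p=\tO(\kappa)$.
By Lemmas~\ref{lem:domination} and~\ref{lem:iteration}, each iteration multiplies the expected gap by at most $1-1/(144pR)$.
By Markov's inequality, the probability that \eqref{eq:test} has not been met after $j$ epochs is at most $e^{-j/(144R)}(\log d)/\eps_0$.
The expected number of epochs is therefore $O(\Lambda^2)$.

Step 1 costs $O(S+d^3)$.
In step 2 we maintain $M$.
After $O(d^3)$ operations to form its powers, the numbers $g_i$ of the selected indices and the change of $M$ are found by reading only the selected matrices.
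The two acceptance tests cost another $O(d^3)$, plus one logarithm per selected index.
By Lemma~\ref{lem:iteration}, the expected number of selected matrices is at most $n/p+4\beta d$.
Their expected number of nonzero entries is at most $S/p+4\beta d\cdot D$.

To draw the sample without visiting every index, keep a binary tree whose nodes store the product of $1-\pi_i$ over the leaves below them.
The next selected index can then be drawn by inverting its distribution function, at cost $O(\log(2n))$.
Within an epoch, $\pi_i$ changes only when $i$ is selected, and updating the tree has the same cost.

Thus, conditionally on the past, an epoch makes $\tO(n+pd)$ reads and costs $\tO(S+pd^3)$ in expectation.
In the classical case $D=d$, and the operations on $M$ cost $O(d)$ instead of $O(d^3)$.
Multiplying by the expected number of epochs proves the theorem.
\end{proof}

\subsection{High Accuracy, Uniformly in the Order}
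The second algorithm searches for a step comparable to $\delta^\star$ in Lemma~\ref{lem:geodesic}.
Fix a normalized $u\ge w/2$ and a number $\Gamma\in[\theta\eps_0/2,1]$, which is a guess for $\theta\gap(u)$.
Define a norm on $\R^n$, a linear map into $\R^{D+1}$, and a convex set by
\[
N(\delta):=\max\Big\{\norm\delta_\infty,\Big(\frac1\Gamma\sum_iw_i\delta_i^2\Big)^{1/2}\Big\},\qquad
L\delta:=\sum_i\delta_ib_i,\qquad Z:=\{L\delta:N(\delta)\le1\},
\]
where $b_i:=(w_i,u_iA_i)$.
Let $\norm\cdot_Z$ be the norm on the range of $L$ whose unit ball is $Z$.
We measure the benefit of a step by applying to $L\delta$ the concave function
\[
G(t,\Delta):=t+1-\norm{M+\Delta}_p.
\]
Note that $G(0)=0$.
Every $(t,\Delta)\in Z$ satisfies $|t|\le1$ and $-M\preceq\Delta\preceq M$.
Comparing diagonals in an eigenbasis of $\Delta$ gives $\norm\Delta_p\le\norm M_p=1$.
Hence
\begin{equation}\label{eq:lipschitz}
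|G(y)-G(y')|\le2\norm{y-y'}_Z\qquad\text{on the range of }L.
\end{equation}

The set $Z$ is low-dimensional, but its description involves all the data.
Apply Theorem~\ref{thm:jlls} with $a_i=b_i/w_i$, and let $J$ be the support of the weights.
For $z\in\R^J$, define
\[
\widehat N(z):=\max\Big\{\norm z_\infty,\Big(\frac1\Gamma\sum_{i\in J}c_iw_iz_i^2\Big)^{1/2}\Big\},\qquad
\widehat Lz:=\sum_{i\in J}c_iz_ib_i,\qquad \widehat Z:=\{\widehat Lz:\widehat N(z)\le1\}.
\]

\begin{lemma}\label{lem:body}
If the conclusion of Theorem~\ref{thm:jlls} holds, then $\frac13Z\subseteq\widehat Z\subseteq2Z$ and $c_iw_i\le4$ for all $i$.
\end{lemma}

We can now look for a good point in a multiple of $\widehat Z$ without touching the remaining data.
That point must then be realized by a step in the original $n$ variables.
A constant-factor approximation of $Z$ suffices to do so to high accuracy, because the next lemma can be applied repeatedly to its own residual.

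\begin{lemma}\label{lem:routing}
Suppose that the conclusions of Lemma~\ref{lem:body} hold.
Given $r>0$ and $y\in rZ$, one can find $\delta\in\R^n$ with $N(\delta)\le r$ and $y-L\delta\in\frac r2Z$ at expected cost $\tO(S+D^3)$.
\end{lemma}

\begin{thm}\label{thm:high}
Let $\alpha\in[0,1)$ and $\eps\in(0,1]$.
For every instance of \eqref{eq:P}, a randomized algorithm returns a density matrix $\sigma$ with $F(\sigma)\le F^\star+\eps$ at expected cost $\tO(S+d^6)$, or $\tO(S+d^3)$ in the classical case.
The hidden factors do not depend on $\alpha$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:reduction}.
Given a normalized $u\ge w/2$ and a guess $\Gamma$, an \emph{attempt} consists of four steps.
\begin{enumerate}
\item Compute the weights $c_i$.
\item Maximize $G$ over $6\widehat Z$ within $\Gamma/4$, and call the result $y$.
Note that $y\in12Z$.
\item Apply Lemma~\ref{lem:routing} to $y$ and its successive residuals, with $r=12,6,3,\dots$.
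After $O(\log(2/\Gamma))$ calls, the sum $\delta$ of the outputs satisfies $N(\delta)\le24$ and $\norm{y-L\delta}_Z\le\Gamma/8$.
\item Propose $u':=u\odot(\one+\tau\delta)$, where $\tau:=1/(4\cdot24^2)$.
\end{enumerate}

\emph{Cost of an attempt.}
Suppose that the sparsification succeeds.
In step 2 we apply Theorem~\ref{thm:lsw} to $-G(\widehat Lz)$ on $\{\widehat N(z)\le6\}$.
This set has dimension $|J|=\tO(D)$.
Since $c_iw_i\le4$, it lies between the Euclidean balls of radii $\sqrt\Gamma$ and $6\sqrt{|J|}$.
By \eqref{eq:lipschitz}, the objective varies on it by at most $48$.
An evaluation with a subgradient costs $\tO(D^2)$, including the eigendecomposition in the quantum case.
So step 2 has expected cost $\tO(D^3)$, and the attempt has expected cost $\tO(S+D^3)$.
We abandon any attempt that exceeds ten times this bound, meets an undefined operation, or proposes a vector that is not positive.
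With probability at least $1/2$, the sparsification succeeds and the attempt is completed.

\emph{Progress of an attempt.}
Suppose in addition that $\theta\gap(u)/2\le\Gamma\le\theta\gap(u)$.
Lemma~\ref{lem:geodesic} gives $N(\delta^\star)\le2$ and $G(L\delta^\star)\ge\Gamma$.
Since $2Z\subseteq6\widehat Z$, we get $G(y)\ge3\Gamma/4$, and \eqref{eq:lipschitz} gives $G(L\delta)\ge\Gamma/2$.
Now use $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, the bound $\log t\le t-1$, and the concavity of $G$:
\begin{equation}\label{eq:progress}
\Phi_0(u')-\Phi_0(u)\ \ge\ G(\tau L\delta)-\tau^2\sum_iw_i\delta_i^2\ \ge\ \frac{\tau\Gamma}2-24^2\tau^2\Gamma\ =\ \frac{\tau\Gamma}4\ \ge\ \frac{\tau}{32R}\gap(u).
\end{equation}

\emph{The outer loop.}
Start from $u^0$.
In each round, stop if \eqref{eq:test} holds.
Otherwise make one attempt for each of the $O(\Lambda)$ powers of two in $[\theta\eps_0/2,1]$.
Among $u$ and the proposals, take the point with the largest $\Phi_0$, normalize it, and call it $v$.
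Put $v':=\max\{v,w\}$ and $a:=\sum_i(v_i'-v_i)\le1$.
Since $\norm{A_i}_p\le1$, we have $\norm{M(v')}_p\le1+a$.
Also $\sum_iw_i\log(v_i'/v_i)\ge a$, because $w_i\log(w_i/v_i)\ge w_i-v_i$.
Hence $\Phi_0(v')\ge\Phi_0(v)$.
The next iterate is the normalization of $v'$, which is at least $w/2$.

The gap never increases.
In a round that does not stop, $\eps_0<\gap(u)\le\log d$, so one of the guesses lies in $[\theta\gap(u)/2,\theta\gap(u)]$.
By \eqref{eq:progress}, the gap then shrinks by a factor $1-\Omega(1/R)$ with conditional probability at least $1/2$.
After $O(\Lambda^2)$ such reductions it is at most $\eps_0$, and the algorithm stops by Lemma~\ref{lem:domination}.
The expected number of rounds is $O(\Lambda^2)$, and each costs $\tO(S+D^3)$.
\end{proof}

\subsection{Sampled Inputs}
The input alphabet may be too large to read, or infinite.

\begin{cor}\label{cor:sample}
Let $\alpha\in[0,1)$ and $\eps\in(0,1]$.
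Let $A$ be any random positive semidefinite $d\times d$ matrix of unit trace, and put $F(\sigma):=-\E\log\ip{A}{\sigma^{1-\alpha}}$.
From $n=O(D\eps^{-1}\log^2(4d/\eps))$ independent copies of $A$, one can compute a density matrix $\sigma$ such that $F(\sigma)\le\min F+\eps$ with probability at least $0.99$.
The expected cost is $\tO(d^4/\eps)$, or $\tO(d^2/\eps)$ if $A$ is diagonal.
\end{cor}

The classical sample size cannot be improved beyond logarithmic factors.
If $\alpha=0$ and $A$ is a random coordinate projector, the task is to estimate a distribution in Kullback--Leibler divergence, and the minimax risk is asymptotic to $(d-1)/(2n)$ \cite{braess}.

\section{Conclusion}\label{sec:conclusion}
For every order in $[0,1)$, the cost of computing the Augustin information splits into a term nearly linear in the input and a term that depends only polylogarithmically on the size of the input alphabet.
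The second term can be made polynomial in the output dimension and polylogarithmic in the accuracy.
The same holds for Kelly portfolios, Poisson inverse problems, and maximum-likelihood state tomography.

Our guarantees are in exact arithmetic, and we have neither studied rounding errors nor run experiments.
The first algorithm needs only sampling and eigendecompositions.
The second carries large constants and logarithmic factors, and should be read as a complexity bound.
We do not know whether the additive terms are optimal, or whether quantum orders far above one admit a similar splitting.

\appendix
\section*{Appendices}

\section{Proof of Lemma \ref{lem:reduction}}
We first raise the order.
Suppose that $\alpha<\alpha':=\eps/(4\log(2d))$, and indicate the order by a subscript on $F$.
Since $\sigma^{1-\alpha}\preceq\sigma^{1-\alpha'}$, we have $F^\star_{\alpha'}\le F^\star_\alpha$.
Given $\sigma$, let $\nu:=(1-\alpha')/(1-\alpha)$ and $\widetilde\sigma:=\sigma^\nu/\tr\sigma^\nu$.
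From $\tr\sigma^\nu\le d^{1-\nu}$ we obtain
\[
F_\alpha(\widetilde\sigma)\le F_{\alpha'}(\sigma)+(\alpha'-\alpha)\log d\le F_{\alpha'}(\sigma)+\eps/4.
\]
So it suffices to solve the problem of order $\max\{\alpha,\alpha'\}$ within $\eps/2$.

Next we raise the weights.
Let $\zeta:=\eps^2/(256d)$, and let $F'$ be the objective with weights $(1-\zeta)w_i+\zeta/n$.
All terms are nonnegative, so $F'\ge(1-\zeta)F$.
Let $\sigma^\star$ minimize $F$, and put $\sigma':=(1-\zeta)\sigma^\star+\zeta I/d$.
The matrix $(\sigma')^{1-\alpha}$ dominates both $(1-\zeta)(\sigma^\star)^{1-\alpha}$ and $\zeta I/d$.
Hence
\[
\min F'\le(1-\zeta)\big(F^\star-\log(1-\zeta)\big)+\zeta\log(d/\zeta).
\]
Here $\zeta\log(d/\zeta)\le\sqrt{\zeta d}=\eps/16$.
If $F'(\sigma)\le\min F'+\eps/8$, it follows that
$F(\sigma)\le F^\star+2\zeta+2(\eps/16+\eps/8)\le F^\star+\eps/2$.
\qed

\section{Proof of Lemma \ref{lem:duality}}
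Since $\tr M(u)=\sum_iu_i$, the function $\Phi$ tends to $-\infty$ at infinity and at the boundary of the orthant.
So it has a maximizer $u^\star$.
We have $u_i\partial_i\Phi=w_i-m_i$ and $\sum_im_i=\tr M^p$.
Therefore $m(u^\star)=w$, and $u^\star$ is normalized.
In particular $\norm{M(u^\star)}\le1$, which gives $w_i=m_i(u^\star)\le u_i^\star\le\tr M(u^\star)\le d$.

For any density matrix $\sigma$, Jensen's and H\"older's inequalities give
\[
\Phi_0(u)-F(\sigma)=\sum_iw_i\log\frac{u_i\ip{A_i}{\sigma^{1-\alpha}}}{w_i\norm M_p}\le\log\frac{\ip{M}{\sigma^{1-\alpha}}}{\norm M_p}\le0.
\]
On the other hand, $\sigma(u)^{1-\alpha}=M^{p-1}/(\tr M^p)^{1-\alpha}$, so
\[
F(\sigma(u))-\Phi_0(u)=\sum_iw_i\log\frac{w_i}{m_i}+\log\sum_im_i\le\sum_i\Big(w_i\log\frac{w_i}{m_i}-w_i+m_i\Big).
\]
The right side vanishes at $u^\star$, and therefore $\Phi(u^\star)=F^\star$.
\qed

\section{Proof of Lemma \ref{lem:ascent}}
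The new matrix is $M^{1/2}(I+E)M^{1/2}$.
For $|t|\le1/p$ we have $(1+t)^p\le e^{pt}\le1+pt+p^2t^2$.
Together with \eqref{eq:alt}, this gives
\[
\frac1p\tr M\big(u\odot(\one+\delta)\big)^p\le\frac1p\ip{M^p}{(I+E)^p}\le\frac1p\tr M^p+\sum_im_i\delta_i+p\ip{M^p}{E^2}.
\]
Subtract this from the inequality $\sum_iw_i\log(1+\delta_i)\ge\sum_iw_i(\delta_i-\delta_i^2)$.
\qed

\section{Proof of Lemma \ref{lem:domination}}
Take $\delta=g/(2p)$ in Lemma~\ref{lem:ascent}; then $\norm E\le1/(2p)$.
By \eqref{eq:kadison},
\[
\gap(u)\ge Q(\delta)\ge\frac\chi{2p}-\frac1{4p^2}\sum_i(w_i+pm_i)g_i^2\ge\frac\chi{4p}.
\]
Write $\chi_i:=(w_i-m_i)^2/(w_i+m_i)$.
We record two scalar facts:
\begin{align}
m_i<w_i/2\quad&\Longrightarrow\quad\chi_i\ge w_i/6,\label{eq:small}\\
m_i\ge w_i/2\quad&\Longrightarrow\quad w_i\log\frac{w_i}{m_i}-w_i+m_i\le\frac{(w_i-m_i)^2}{m_i}\le3\chi_i.\label{eq:large}
\end{align}
If $\gap(u)\le\eps_0$, then $\chi\le\eps w_{\min}/25$.
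By \eqref{eq:small}, every index falls under \eqref{eq:large}.
Lemma~\ref{lem:duality} then gives $F(\sigma(u))-\Phi_0(u)\le3\chi\le\eps/8$.

Finally, let $u\ge w/(2K)$, so that $s_i:=\log(u_i^\star/u_i)\le R$.
Convexity of $M\mapsto\tr M^p$ yields
\[
\gap(u)\le\sum_i\big(w_is_i-m_i(e^{s_i}-1)\big).
\]
If $m_i\ge w_i/2$, maximize the $i$-th term over $s_i$ and apply \eqref{eq:large} to bound it by $3\chi_i$.
Otherwise the term is at most $w_iR+m_i\le\frac32Rw_i\le9R\chi_i$, by \eqref{eq:small}.
\qed

\section{Proof of Lemma \ref{lem:geodesic}}
We use the inequality
\begin{equation}\label{eq:scalar}
e^{-s}-1+s\ge\frac{s^2}{2+|s|}\qquad(s\in\R).
\end{equation}
For $s\le0$ the left side is at least $s^2/2$.
For $s\ge0$ the claim is equivalent to $(2+s)e^{-s}-2+s\ge0$, and this function vanishes at zero and has derivative $1-(1+s)e^{-s}\ge0$.

Let $s_i:=\log(u_i^\star/u_i)$ and $M_\star:=M(u^\star)$.
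Both $u$ and $u^\star$ are normalized and lie between $w/2$ and $d\one$.
Hence $|s_i|\le R$ and $\gap(u)=\sum_iw_is_i$.
Since $m(u^\star)=w$, H\"older's inequality gives
\[
\sum_iw_ie^{-s_i}=\ip{M}{M_\star^{p-1}}\le1.
\]
Combining this with \eqref{eq:scalar}, we get
\[
\gap(u)\ge\sum_iw_i(e^{-s_i}-1+s_i)\ge\frac1{3R}\sum_iw_is_i^2.
\]
Now $\delta_i^\star=e^{\theta s_i}-1$ with $|\theta s_i|\le1/4$.
Thus $|\delta_i^\star|\le1/2$, $\delta_i^\star\ge\theta s_i$, and $(\delta_i^\star)^2\le2\theta^2s_i^2$.
The three displayed claims of the lemma follow, because $6R\theta^2=\frac32\theta$.

By the inequality of arithmetic and geometric means,
$0\preceq M(u^{1-\theta}\odot(u^\star)^\theta)\preceq(1-\theta)M+\theta M_\star$.
The Schatten norm is convex and is monotone on positive semidefinite matrices, so the middle matrix has norm at most one.
\qed

\section{Proof of Lemma \ref{lem:iteration}}

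\subsection{Invariants}
An accepted step multiplies $M$ by a factor between $1-1/(4p)$ and $1+1/(4p)$ in the L\"owner order.
An epoch has at most $2p$ steps, so $\overline M/2\preceq M\preceq2\overline M$ throughout it.
Consequently,
\begin{equation}\label{eq:leverage}
\sum_iu_i\lambda_i=\ip{M}{\overline M^{-1}}\le2d,\qquad \norm{B_i}\le\tr B_i=u_i\ip{A_i}{M^{-1}}\le2u_i\lambda_i.
\end{equation}

Let $T:=\tr M^p$.
As $\Phi$ never decreases,
\[
0\le\Phi(u)=\Phi_0(u)-\frac1p(T-1-\log T)\le\log d-\frac1p\Big(\frac T2-1\Big).
\]
Thus $T\le K$, and $m_i\le u_i\norm{M^{p-1}}\le Ku_i$.
The variable $u_i$ decreases only when $m_i>w_i$, hence only when $u_i>w_i/K$.
Moreover $|\delta_i|\le\eta p=1/8$.
Since $u^0\ge w$, induction gives $u\ge w/(2K)$.

\subsection{Expected Ascent}
Condition on the past.
Let $\xi_i$ indicate that $i$ is selected, so that $\delta_i=\eta g_i\xi_i/\pi_i$.
If $\pi_i<1$, then \eqref{eq:leverage} gives $\norm{B_i}/\pi_i\le1/\beta\le1$.
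Let $E=\sum_i\delta_iB_i$.
By independence and \eqref{eq:kadison},
\[
\E[E^2]=\eta^2\Big(\sum_ig_iB_i\Big)^2+\eta^2\sum_ig_i^2\Big(\frac1{\pi_i}-1\Big)B_i^2\ \preceq\ 2\eta^2\sum_ig_i^2B_i.
\]
Also $\E[\delta_i^2]\le p\eta^2g_i^2$, because $\pi_i\ge1/p$.
Therefore
\[
\E Q(\delta)\ge\eta\chi-p\eta^2\sum_i(w_i+2m_i)g_i^2\ge\eta\chi-2p\eta^2\chi=\tfrac34\eta\chi.
\]

Let $Y:=\sum_i\xi_iB_i/\pi_i$, and let $\mathcal G$ be the event $\norm Y\le2$.
By \eqref{eq:chernoff}, it fails with probability at most $1/(4p)$.
Since $-\eta Y\preceq E\preceq\eta Y$, we have $\norm E\le1/(4p)$ on $\mathcal G$.
By Lemma~\ref{lem:ascent} and the acceptance rule, $\Phi$ increases by at least $\max\{Q(\delta),0\}$ on $\mathcal G$, and it never decreases.
For every outcome, $Q(\delta)\le\sum_i(w_i-m_i)\delta_i\le p\eta\chi$.
The expected increase is therefore at least
\[
\E Q(\delta)-p\eta\chi\Pr[\mathcal G^c]\ge\tfrac12\eta\chi=\frac\chi{16p}.
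\]
This proves the lemma.
\qed

\section{Proof of Lemma \ref{lem:body}}
We compare the support functions $h_Z$ and $h_{\widehat Z}$.
Fix $x$, and let $t_i:=\ip{b_i}{x}/w_i$ and $H:=\sum_iw_i\min\{t_i^2,|t_i|\}$.
Then $h_Z(x)=\max\{\sum_iw_i\delta_it_i:N(\delta)\le1\}$.
We claim that
\begin{equation}\label{eq:support}
\min\{H,\sqrt{H\Gamma}\}\le h_Z(x)\le H+\Gamma/4.
\end{equation}
The upper bound follows from $\delta t\le\min\{t^2,|t|\}+\delta^2/4$ for $|\delta|\le1$.
For the lower bound, take $\delta_i=\clip(t_i)$.
This choice has $\sum_iw_i\delta_it_i=H$ and $\sum_iw_i\delta_i^2\le H$, and it becomes feasible after division by $\max\{1,\sqrt{H/\Gamma}\}$.
The same argument proves \eqref{eq:support} for $h_{\widehat Z}$, with $H$ replaced by $\widehat H:=\sum_ic_iw_i\min\{t_i^2,|t_i|\}$.

If $H=0$, both support functions vanish at $x$.
Otherwise rescale $x$ so that $H=\Gamma$.
Then $\widehat H\in[\Gamma/2,3\Gamma/2]$, so
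\[
\Gamma\le h_Z(x)\le\tfrac54\Gamma,\qquad\tfrac12\Gamma\le h_{\widehat Z}(x)\le\tfrac74\Gamma.
\]
By homogeneity, $\frac25h_Z\le h_{\widehat Z}\le\frac74h_Z$ everywhere.
This proves the inclusions.

For the last claim we may suppose that $c_iw_i>\Gamma$, since $\Gamma\le1$.
Let $z$ be $\sqrt{\Gamma/(c_iw_i)}$ times the $i$-th unit vector, so that $\widehat N(z)\le1$.
The first coordinate of $\widehat Lz\in2Z$ is $\sqrt{\Gamma c_iw_i}$.
By the Cauchy--Schwarz inequality, the first coordinate of any point of $Z$ is at most $\sqrt\Gamma$.
Hence $c_iw_i\le4$.
\qed

\section{Proof of Lemma \ref{lem:routing}}
By scaling, take $r=1$.
We run the Frank--Wolfe method \cite{fw} over $Z$, measuring the residual by a smooth function built from $\widehat Z$.

\subsection{A Smooth Squared Norm}
Let $\ell:=|J|$ and $k:=2+\lceil\log\ell\rceil$.
For $z\in\R^J$, and for $v$ in the common range of $L$ and $\widehat L$, define
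\[
\varphi(z):=\norm z_k^2+\frac1\Gamma\sum_{i\in J}c_iw_iz_i^2,\qquad\psi(v):=\min\{\varphi(z):\widehat Lz=v\}.
\]
Since $\norm z_\infty\le\norm z_k\le e\norm z_\infty$, we have $\widehat N^2\le\varphi\le9\widehat N^2$.
Lemma~\ref{lem:body} then gives
\begin{equation}\label{eq:equivalence}
\tfrac14\norm v_Z^2\le\psi(v)\le81\norm v_Z^2.
\end{equation}
The function $\norm\cdot_k^2$ exceeds its linearization by at most $k-1$ times the squared $\ell_k$ norm of the increment \cite{bcl}.
Hence
\begin{equation}\label{eq:phi}
\varphi(z+z')\le\varphi(z)+\ip{\nabla\varphi(z)}{z'}+k\varphi(z').
\end{equation}
Let $z_v$ attain $\psi(v)$, and let $x_v$ be a Lagrange multiplier, so that $\widehat L^{\mathsf T}x_v=\nabla\varphi(z_v)$.
Applying \eqref{eq:phi} to $z_v$ and $z_h$, and then Euler's identity to $\varphi$, we obtain
\begin{equation}\label{eq:psi}
\psi(v+h)\le\psi(v)+\ip{x_v}{h}+k\psi(h),\qquad\ip{x_v}{v}=2\psi(v).
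\end{equation}

\subsection{Approximating the Multiplier}
Let $v\in2Z$.
We show how to compute, at expected cost $\tO(D^3)$, a vector $x$ such that
\begin{equation}\label{eq:approx}
|\ip{x-x_v}{h}|\le1/256\qquad\text{for all }h\in Z.
\end{equation}
By \eqref{eq:equivalence}, $\norm{z_v}_2\le18\sqrt\ell$.
Compute the pseudoinverse of $\widehat L$ and an orthonormal basis of its kernel, at cost $\tO(D^3)$.
The point $z_v$ lies in the ball of radius $18\sqrt\ell$ around the least-norm point of the affine space $\{z:\widehat Lz=v\}$.
Since $c_iw_i\le4$, the function $\varphi$ is $O(\ell/\Gamma)$ on this ball.
For any $\xi>0$ with $\log(1/\xi)=O(\Lambda)$, Theorem~\ref{thm:lsw} therefore yields $z$ with $\widehat Lz=v$ and $\varphi(z)\le\varphi(z_v)+\xi$, at expected cost $\tO(D^3)$.

By \eqref{eq:phi}, the convex function $\varphi$ has a Lipschitz gradient in the Euclidean norm, with constant $C_\varphi:=10k/\Gamma$.
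Moreover, $\ip{\nabla\varphi(z_v)}{z-z_v}=0$.
The standard lower bound for smooth convex functions gives
\[
\norm{\nabla\varphi(z)-\nabla\varphi(z_v)}_2^2\le2C_\varphi\big(\varphi(z)-\varphi(z_v)\big)\le2C_\varphi\xi.
\]
Choose $x$ so that $\widehat L^{\mathsf T}x$ is the orthogonal projection of $\nabla\varphi(z)$ onto the range of $\widehat L^{\mathsf T}$.
Then $\norm{\widehat L^{\mathsf T}(x-x_v)}_2\le\sqrt{2C_\varphi\xi}$.
Every $h\in Z\subseteq3\widehat Z$ equals $\widehat Lz'$ for some $z'$ with $\norm{z'}_2\le3\sqrt\ell$.
So \eqref{eq:approx} holds for $\xi=1/(18\cdot256^2\,\ell\,C_\varphi)$.

\subsection{The Iteration}
Let $\mu:=1/(64\cdot324\,k)$ and start from $\delta=0$.
Given $\delta$ with $N(\delta)\le1$, put $v:=y-L\delta\in2Z$ and compute $x$ as in \eqref{eq:approx}.
Let $\delta'$ maximize $\ip{x}{L\delta'}$ subject to $N(\delta')\le1$, and replace $\delta$ by $(1-\mu)\delta+\mu\delta'$.

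By the optimality conditions, we can take $\delta_i'=\clip(\nu\ip{b_i}{x}/w_i)$, where $\nu\in(0,\infty]$ is the largest value for which $N(\delta')\le1$; the value $\nu=\infty$ gives the vector of signs.
This $\nu$ is found by sorting.
An iteration therefore has expected cost $\tO(S+D^3)$.

Put $h:=L\delta'-L\delta\in2Z$.
Because $y\in Z$, we have $\ip xh\ge\ip xv$.
By \eqref{eq:approx} and \eqref{eq:psi},
\[
\ip{x_v}{h}\ge\ip{x_v}{v}-\tfrac1{64}\ge\psi(v)-\tfrac1{64}.
\]
The new residual is $v-\mu h$, and $\psi(h)\le324$ by \eqref{eq:equivalence}.
So \eqref{eq:psi} gives
\[
\psi(v-\mu h)\le(1-\mu)\psi(v)+\frac\mu{64}+324k\mu^2=(1-\mu)\psi(v)+\frac\mu{32}.
\]
Initially $\psi(y)\le81$.
After $\lceil8/\mu\rceil=O(k)$ iterations, $\psi(v)\le81e^{-8}+\frac1{32}\le\frac1{16}$.
By \eqref{eq:equivalence}, the residual then lies in $\frac12Z$.
\qed

\section{Proof of Corollary \ref{cor:sample}}
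Let $q:=1/(1-\alpha)$, $\mathcal X:=\{X\succeq0:\norm X_q\le1\}$, and $f_X(A):=-\log\ip AX$.
For nonzero $X\in\mathcal X$, the density matrix $\sigma_X:=X^q/\tr X^q$ satisfies $\sigma_X^{1-\alpha}\succeq X$.
Hence $F(\sigma_X)\le\E f_X$ and $\min F=\min_{X\in\mathcal X}\E f_X$.
If $A$ is diagonal, we restrict $\mathcal X$ to diagonal matrices; this loses nothing, since taking the diagonal does not increase $\norm X_q$.

Put $\zeta:=\eps/16$, $B:=\log(d/\zeta)\ge1$, and $\mathcal X':=(1-\zeta)\mathcal X+\zeta I/d\subseteq\mathcal X$.
On $\mathcal X'$, the loss takes values in $[0,B]$ and is $(d/\zeta)$-Lipschitz in the operator norm.
Replacing $X$ by $(1-\zeta)X+\zeta I/d$ raises every loss by at most $2\zeta=\eps/8$.
In particular, a minimizer $X^\circ$ of $\E f_X$ over $\mathcal X'$ has $\E f_{X^\circ}\le\min F+\eps/8$.

For $X\in\mathcal X'$, let $s_X:=f_X-f_{X^\circ}$.
First-order optimality of $X^\circ$ says that $\E e^{-s_X}\le1$.
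With \eqref{eq:scalar}, this gives $\E s_X^2\le3B\,\E s_X$.
Let $\widehat\E$ denote the sample mean.
By Bernstein's inequality, for each $X$ and $t>0$, with probability at least $1-e^{-t}$,
\[
\E s_X-\widehat\E s_X\le\sqrt{\frac{6Bt\,\E s_X}n}+\frac{4Bt}{3n}\le\frac12\E s_X+\frac{5Bt}n.
\]
The set $\mathcal X'$ has a net of radius $\eps\zeta/(48d)$ in the operator norm with $\exp(O(DB))$ points.
Take a union bound over this net, with $n$ a sufficiently large multiple of $DB^2/\eps$.
With probability at least $0.99$,
\[
\E s_X\le2\widehat\E s_X+\eps/8\qquad\text{for all }X\in\mathcal X'.
\]

Use Theorem~\ref{thm:stochastic} to solve the empirical problem within $\eps/8$, and call the output $\widehat\sigma$.
Let $X:=(1-\zeta)\widehat\sigma^{1-\alpha}+\zeta I/d$.
Then $\widehat\E s_X\le\eps/4$, so $\E s_X\le5\eps/8$ and $F(\sigma_X)\le\min F+\eps$.
Since $S\le nD$ and $\kappa\le1/\eps$, the expected cost is $\tO(D^2/\eps)$.
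\qed

\end{document}
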